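# A short proof of Fenchel's duality theorem for nearly convex functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Boţ, Grad and Wanka proved Fenchel's duality theorem in $\mathbb R^n$ for a proper nearly convex function and a proper nearly concave one, provided that the relative interiors of their domains meet and that the epigraph of the first and the hypograph of the second have non-empty relative interiors. We prove the same statement by iterating one homothety and then separating one point from one convex set. The separation theorem is the only result quoted in the proof. Neither semi-continuous envelopes nor the classical duality theorem are needed. Under the corresponding hypotheses, the argument also covers composition with a linear transformation.

**Keywords.** Fenchel duality, conjugate functions, nearly convex functions, separation

**AMS subject classification.** 26A51, 49N15, 52A20

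## 1 Introduction

Fenchel's duality theorem ([10, Theorem 31.1]) concerns a proper convex function $f$ and a proper concave function $g$ on $\mathbb R^n$. If the relative interiors of their domains meet, the infimum of $f-g$ equals the maximum of $g^*-f^*$. Boţ, Grad and Wanka ([2, Theorem 3.1], published in [3]) showed that it suffices to require the convexity and concavity inequalities for one fixed weight each, as long as the epigraph of $f$ and the hypograph of $g$ have non-empty relative interiors. Such functions are called nearly convex and nearly concave. The notion goes back to Green and Gustin ([7]) for sets and to Aleman ([1]) for functions.

The proof in [2] is a reduction to the convex case. Starting from topological results quoted from [1] and [5], it replaces $f$ and $g$ by their semi-continuous envelopes, shows that the hypotheses and both optimal values survive this replacement, and applies the classical theorem. A second route passes through almost convex functions, whose epigraphs lie between a convex set and its closure. Duality for this class was established in [4]. Huy, Nam and Yen ([9]), who use the name "nearly convex" for this other class, derive the conjugate sum rule from a calculus of relative interiors and optimal value functions. On this route one must first prove that the given functions are almost convex.

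Our aim is to dispense with both reductions. A separating inequality passes to limits, so we only need a dense convex subset of the epigraph and one of the hypograph. The relative interiors are such subsets, and a single short lemma proves this.

The ingredients have precedents. That lemma is a special case of Aleman's segment principle (see [2, Lemma 2.3]), and we prove it in full. Multiplying and complementing admissible weights is a standard device (see, for instance, [6]). Separating an epigraph from a hypograph and excluding a vertical hyperplane is the classical method of [10, Theorem 31.1]. What we contribute is the direct argument assembled from these ideas. Our detailed comparison is with the text of [2]. We have not examined the proofs in [1], [3], [4] and [7], and claim no priority for the individual steps.

Section 2 contains the definitions and the lemma. Section 3 proves the main theorem and discusses the proof and its hypotheses. Section 4 adds a linear transformation, and brief conclusions follow.

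## 2 Preliminaries

We write $\overline{\mathbb R}=\mathbb R\cup\{\pm\infty\}$. For an arbitrary set $S\subseteq\mathbb R^d$, $\operatorname{cl}(S)$ is its closure, $\operatorname{aff}(S)$ its affine hull, and $\operatorname{ri}(S)$ its interior in the topology of $\operatorname{aff}(S)$. The adjoint of a linear transformation $A$ is $A^*$.

For a function $f:\mathbb R^n\to\overline{\mathbb R}$, viewed in the convex sense, we use

- $\operatorname{dom}(f)=\{x: f(x)<+\infty\}$,
- $\operatorname{epi}(f)=\{(x,r)\in\mathbb R^n\times\mathbb R: f(x)\le r\}$,
- $f^*(u)=\sup_x\{u^Tx-f(x)\}$,

and we call $f$ proper if $\operatorname{dom}(f)\ne\emptyset$ and $f>-\infty$ everywhere. For a function $g$, viewed in the concave sense, we use

- $\operatorname{dom}(g)=\{y: g(y)>-\infty\}$,
- $\operatorname{hyp}(g)=\{(y,s)\in\mathbb R^n\times\mathbb R: s\le g(y)\}$, which is denoted by $\operatorname{epi}(g)$ in [2],
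- $g^*(u)=\inf_y\{u^Ty-g(y)\}$,

and we call $g$ proper if $\operatorname{dom}(g)\neq\emptyset$ and $g<+\infty$ everywhere.

The one result we quote is the proper separation theorem, in the case where one of the two sets is a point.

**Theorem 2.1.** (cf. Theorem 11.3 in [10]) *Let $K\subseteq\mathbb R^d$ be non-empty and convex, and let $w\notin K$. There is a linear functional $\ell$ such that $\ell(k)\ge\ell(w)$ for all $k\in K$, with strict inequality for at least one $k\in K$.*

**Definition 2.1.** A set $S\subseteq\mathbb R^d$ is *nearly convex* if, for some $\alpha\in(0,1)$, one has $\alpha x+(1-\alpha)y\in S$ whenever $x,y\in S$.

**Definition 2.2.** A function $f$ is *nearly convex* if, for some $\alpha\in(0,1)$,
$$f(\alpha x+(1-\alpha)y)\le\alpha f(x)+(1-\alpha)f(y)\quad\forall x,y\in\operatorname{dom}(f).$$
A function $g$ is *nearly concave* if $-g$ is nearly convex.

**Remark 2.1.** If $f$ is proper and nearly convex, then $\operatorname{epi}(f)$ is nearly convex, because $f(x)\le r$ and $f(y)\le s$ give $f(\alpha x+(1-\alpha)y)\le\alpha r+(1-\alpha)s$. Likewise, a proper nearly concave function has a nearly convex hypograph.

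**Lemma 2.1.** *If $S\subseteq\mathbb R^d$ is nearly convex and $\operatorname{ri}(S)\ne\emptyset$, then $\operatorname{ri}(S)$ is convex and dense in $S$.*

**Proof.** Take $a\in\operatorname{ri}(S)$ and $b\in S$, and put $p(t)=b+t(a-b)$. Both assertions follow once we show that $p(t)\in\operatorname{ri}(S)$ for all $t\in(0,1]$.

For $x,y\in S$, applying the map $z\mapsto\alpha z+(1-\alpha)y$ to $x$ a total of $k$ times gives $\alpha^kx+(1-\alpha^k)y\in S$. Exchanging $x$ and $y$, we see that for $q=1-\alpha^k$, $k\geq 1$, the homothety
$$h(x)=qx+(1-q)b$$
maps $S$ into $S$. Being a homeomorphism of $\operatorname{aff}(S)$ onto itself, it also maps $\operatorname{ri}(S)$ into $\operatorname{ri}(S)$.

Since $p(1)\in\operatorname{ri}(S)$, we can fix $k$ so large that $p([q,1])\subseteq\operatorname{ri}(S)$. As $h(p(t))=p(qt)$, repeated application of $h$ gives $p([q^{j+1},q^j])\subseteq\operatorname{ri}(S)$ for every $j\ge0$. These intervals cover $(0,1]$. $\square$

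## 3 The proof of the extended duality theorem

We now prove Theorem 3.1 of [2], with its hypotheses unchanged. The constants attached to $f$ and $g$ in Definition 2.2 may differ.

**Theorem 3.1.** *Let $f:\mathbb R^n\to\overline{\mathbb R}$ be proper and nearly convex, and let $g:\mathbb R^n\to\overline{\mathbb R}$ be proper and nearly concave. Suppose that*

*(i)* $\operatorname{ri}(\operatorname{dom}(f))\cap\operatorname{ri}(\operatorname{dom}(g))\ne\emptyset$,

*(ii)* $\operatorname{ri}(\operatorname{epi}(f))\ne\emptyset$,

*(iii)* $\operatorname{ri}(\operatorname{hyp}(g))\ne\emptyset$.

*Then*
$$\inf_{x\in\mathbb R^n}\big[f(x)-g(x)\big]=\sup_{u\in\mathbb R^n}\big\{g^*(u)-f^*(u)\big\},$$
*and the supremum is attained.*

**Proof.** Denote the infimum by $\mu$. By (i), $\mu<+\infty$. The definitions of the conjugates give $g^*(u)-f^*(u)\le\mu$ for every $u$, so we need one $u$ satisfying the reverse inequality. If $\mu=-\infty$, any $u$ will do. Let $\mu$ be finite and consider
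$$K=\big\{(x-y,t):\ (x,r)\in\operatorname{ri}(\operatorname{epi}(f)),\ (y,s)\in\operatorname{ri}(\operatorname{hyp}(g)),\ t>r-s\big\}.$$
By (ii), (iii), Remark 2.1 and Lemma 2.1, this set is non-empty and convex. It does not contain $(0,\mu)$, since $x=y$ forces $t>r-s\ge f(x)-g(x)\ge\mu$. Theorem 2.1 provides $u\in\mathbb R^n$ and $\lambda\in\mathbb R$ such that
$$u^Tz\le\lambda(t-\mu)\quad\forall(z,t)\in K,\tag{1}$$
with strict inequality at some point of $K$. Letting $t\to+\infty$ shows that $\lambda\ge0$.

For $x\in\operatorname{dom}(f)$ and $y\in\operatorname{dom}(g)$, the density in Lemma 2.1 gives $(x-y,f(x)-g(y))\in\operatorname{cl}(K)$. Hence
$$u^T(x-y)\le\lambda\big(f(x)-g(y)-\mu\big)\quad\forall x\in\operatorname{dom}(f)\ \ \forall y\in\operatorname{dom}(g).\tag{2}$$

Suppose that $\lambda=0$. The strict inequality in (1) yields $x\in\operatorname{dom}(f)$ and $y\in\operatorname{dom}(g)$ with $u^T(x-y)<0$. Take $x_0$ in the intersection in (i). For small $\varepsilon>0$,
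$$x'=x_0+\varepsilon(x_0-x)\in\operatorname{dom}(f),\qquad y'=x_0+\varepsilon(x_0-y)\in\operatorname{dom}(g).$$
Then $u^T(x'-y')=-\varepsilon u^T(x-y)>0$, which contradicts (2).

Thus $\lambda>0$, and after rescaling $(u,\lambda)$ we may assume that $\lambda=1$. Now (2) reads
$$\mu\le\big[u^Ty-g(y)\big]-\big[u^Tx-f(x)\big].$$
Taking the infimum over $x\in\operatorname{dom}(f)$ and $y\in\operatorname{dom}(g)$ gives $\mu\le g^*(u)-f^*(u)$. $\square$

**Remark 3.1.** The following steps of the proof in [2] have no counterpart above:

- the convexity of the closure of a nearly convex set;
- the inclusion $\operatorname{ri}(\operatorname{cl}(S))\subseteq S$ and the comparison of relative interiors of nested sets;
- the formula for the relative interior of a convex epigraph;
- the properness of the envelopes, and their agreement with $f$ and $g$ on the relative interiors of the domains;
- the two approximation arguments showing that the primal value is unchanged;
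- the invariance of the conjugates and the appeal to the classical duality theorem.

The classical theorem under condition (i) is instead a consequence, because (ii) and (iii) always hold for proper convex $f$ and proper concave $g$.

**Remark 3.2.** Near convexity, (ii) and (iii) serve only to produce dense convex subsets of $\operatorname{epi}(f)$ and $\operatorname{hyp}(g)$. Any such subsets can replace the relative interiors in the definition of $K$. The same proof therefore gives the known duality theorem for proper almost convex $f$ and $-g$ satisfying (i) (cf. [4], [9]).

Neither (ii) nor (iii) can be omitted. To see this we use the discontinuous additive functions already considered in [2].

**Example 3.1.** Let $f:\mathbb R\to\mathbb R$ be additive and discontinuous ([8]), hence nearly convex with $\alpha=1/2$. Let $g(0)=0$ and $g=-\infty$ elsewhere. Conditions (i) and (iii) hold, the primal value is $0$, and $g^*\equiv0$. For every $u$, the function $x\mapsto ux-f(x)$ is additive and not identically zero, so it is unbounded above. Thus $f^*\equiv+\infty$ and the dual value is $-\infty$. The pair $(-g,-f)$ gives the same gap while satisfying (i) and (ii).

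## 4 The case of composition with a linear transformation

Theorem 4.1 of [2] is obtained there by introducing auxiliary functions on a product space and verifying (i)–(iii) for them. In our proof it is enough to insert the transformation in the definition of $K$.

**Theorem 4.1.** *Let $f$ be proper and nearly convex on $\mathbb R^n$, let $g$ be proper and nearly concave on $\mathbb R^m$, and let $A:\mathbb R^n\to\mathbb R^m$ be linear. Suppose that*

*(i) some $x_0\in\operatorname{ri}(\operatorname{dom}(f))$ satisfies $Ax_0\in\operatorname{ri}(\operatorname{dom}(g))$,*

*(ii)* $\operatorname{ri}(\operatorname{epi}(f))\ne\emptyset$,

*(iii)* $\operatorname{ri}(\operatorname{hyp}(g))\ne\emptyset$.

*Then*
$$\inf_{x\in\mathbb R^n}\big[f(x)-g(Ax)\big]=\sup_{v\in\mathbb R^m}\big\{g^*(v)-f^*(A^*v)\big\},$$
*and the supremum is attained.*

**Proof.** Let $\mu<+\infty$ be the infimum. Again $g^*(v)-f^*(A^*v)\le\mu$ for all $v$, and we may assume that $\mu$ is finite. The non-empty convex set
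$$K=\big\{(Ax-y,t):\ (x,r)\in\operatorname{ri}(\operatorname{epi}(f)),\ (y,s)\in\operatorname{ri}(\operatorname{hyp}(g)),\ t>r-s\big\}$$
does not contain $(0,\mu)$. As before, Theorem 2.1 and density give $v\in\mathbb R^m$ and $\lambda\ge0$ with
$$v^T(Ax-y)\le\lambda\big(f(x)-g(y)-\mu\big)\quad\forall x\in\operatorname{dom}(f)\ \ \forall y\in\operatorname{dom}(g).\tag{3}$$
If $\lambda=0$, the strict inequality in Theorem 2.1 makes (3) strict for some pair $(x,y)$. For small $\varepsilon>0$, the points
$$x'=x_0+\varepsilon(x_0-x)\in\operatorname{dom}(f),\qquad y'=Ax_0+\varepsilon(Ax_0-y)\in\operatorname{dom}(g)$$
satisfy $Ax'-y'=-\varepsilon(Ax-y)$ and so violate (3). We may therefore take $\lambda=1$. Then (3) becomes
$$\mu\le\big[v^Ty-g(y)\big]-\big[(A^*v)^Tx-f(x)\big],$$
and taking the infimum over $x$ and $y$ gives $\mu\le g^*(v)-f^*(A^*v)$. $\square$

## 5 Conclusions

Under the original hypotheses (i)–(iii), the duality theorems of Boţ, Grad and Wanka follow from one elementary lemma and one separation. Conditions (ii) and (iii) supply dense convex subsets of the epigraph and the hypograph, and condition (i) rules out a vertical separating hyperplane. No prior duality theorem, for convex or for almost convex functions, is required.
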